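\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cum}{\operatorname{cum}}

\begin{document}

\title{Discovering Granger-Causal Lags from a Single Snapshot\\ of a Generic Non-Gaussian Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graphical Granger model records which genes regulate which, with what sign, and after what time lag. It is normally estimated from time courses, although most expression assays destroy the cells they measure. We show that the lags and the order of a stable linear vector autoregression can be determined from its distribution at \emph{one} time point. Suppose that the innovations are independent, non-Gaussian and infinitely divisible with finite variance, that every gene has a positive effect on itself at lag one, and that no gene is isolated. Then for every pattern of lagged effects, feedback included, and for almost all coefficients and noise scales, the true coefficients give the unique sparsest model of this kind with that distribution. No bound on the order is required.
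We also give an algorithm that recovers all edges, signs and lags among $p$ genes from $n=O(\log p)$ cells in $O(np^2)$ operations. This second result needs no genericity. It assumes bounded order and in-degree, first-order decay, effects that are bounded away from zero and keep their sign across lags, comparable noise cumulants, and an explicit bound on the coupling. Its constants are very large. A two-gene example shows that the number of cells can be forced to grow exponentially with the lag.
\end{abstract}

\section{Introduction}\label{intro}
A description of gene regulation should say whether a transcription factor activates or represses its target, and how long the effect takes to arrive. Granger causality \citep{granger} expresses both through the coefficients of a vector autoregressive (VAR) model. \citet{sm} introduced the truncating lasso to estimate these signed, lag-specific effects together with the unknown order of the model, when genes outnumber samples. They concluded that network reconstruction calls for replicated and finely spaced time courses. Such data are hard to obtain, since a cell that has been sequenced cannot be measured again. What is plentiful is the \emph{snapshot}: many cells, each observed once.

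Later work has strengthened the theory of sparse VAR estimation \citep{basu} and of lag selection \citep{hlag}. Other work has relaxed the time grid. \citet{gong} and \citet{tank} identify first-order models from subsampled series with non-Gaussian noise, and \citet{mlikota} studies autoregressions with an unknown latent frequency. All of these approaches use the joint distribution of one system at several times.

Snapshots have been studied through Lyapunov models, which are the stationary laws of first-order linear dynamics \citep{young,dettling}. For the non-Gaussian VAR(1) model on a known graph with all self-loops and no isolated vertex, \citet{recke} use cumulants up to order four to prove generic identifiability for acyclic graphs, and local identifiability in general. \citet{rh} prove generic identifiability up to time scale in continuous time, and \citet{schwank} treat nonlinear diffusions. In biology, \citet{joly} detect feedback from static dual-reporter data, and \citet{gupta} use transcriptional bursts at steady state to infer regulation.

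The identifiability theorems just cited for snapshots concern Markov models, which have no lags or order to discover. Nor do they extend by stacking lagged variables. Of the $pd$ coordinates of a stacked VAR($d$) model only $p$ are observed, so the Lyapunov equations no longer close on the observed cumulants. To our knowledge, it has been open whether a snapshot determines the lag structure of a network.

In this paper we prove that it generically does, provided the noise is non-Gaussian and infinitely divisible, each gene has a positive lag-one effect on itself, and no gene is isolated (Theorem~\ref{thm:id}). The graph and the order are arbitrary and unknown. The snapshot displays the impulse responses of the network as an unordered collection, and the main step is to show that this collection has only one generic assignment of genes and times. For sparse, weakly coupled networks of bounded order satisfying conditions (A1)--(A4) below, we then recover the signed lags and the order from $O(\log p)$ cells in polynomial time (Theorem~\ref{thm:est}).

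Several ingredients are borrowed. That non-Gaussian sources reveal their directions is the principle of independent component analysis \citep{ek} and of its use in causal discovery \citep{lingam}. Algebraic independence is used to separate discrete structures by \citet{hs}, and \citet{rh} also verify a generic rank on an acyclic subgraph. Ratios of higher cumulants go back to \citet{geary}, and \citet{wd} use higher moments for causal discovery in high dimensions.

Section~\ref{model} describes the model, the two theorems and the algorithm. Section~\ref{results} works out a two-gene network and examines the assumptions. Section~\ref{disc} discusses what remains open. The theorems are stated formally and proved in the Appendix.

\section{Model and Methods}\label{model}

\subsection{Graphical Granger Models and Snapshots}\label{setup}
Let $X^t\in\mathbb{R}^p$ be the stationary solution of
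\begin{equation}\label{var}
X^t=A_1X^{t-1}+\dots+A_dX^{t-d}+\varepsilon^t,\qquad A_d\neq0 .
\end{equation}
The innovations $\varepsilon^t_j$ are independent over $t$ and $j$, have finite variance, and have a law that depends only on $j$. Put $A(z)=I-\sum_lA_lz^l$. Throughout, a \emph{model} is stable, meaning that $\det A(z)\ne0$ for $|z|\le1$, and satisfies
\[
a_j:=A_1(j,j)>0,\qquad j=1,\dots,p .
\]
Thus some of each transcript survives one time step.

The \emph{lag graph} is $E=\{(i,j,l):A_l(i,j)\neq0\}$. Gene $j$ \emph{regulates} gene $i\ne j$ if $(i,j,l)\in E$ for some $l$. A gene that regulates no other is a \emph{sink}, and a sink without regulators is \emph{isolated}. Let $L_j$ be the smallest lag at which $j$ regulates another gene, with $L_j=\infty$ for sinks. Connected components refer to the regulation graph with directions ignored.

Write $\Phi(z)=A(z)^{-1}=\sum_{m\ge0}\Phi_mz^m$. The column $v_{m,j}=\Phi_me_j$ is the response of the network to a unit shock that hit gene $j$ exactly $m$ steps earlier. The data are $n$ independent copies of
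\begin{equation}\label{snap}
Y=X^0+W=\sum_{m\ge0}\sum_{j=1}^p v_{m,j}\,\varepsilon_j^{-m}+W .
\end{equation}
Here $W$ is an independent Gaussian vector with unknown mean and covariance, possibly zero. It accounts for measurement error and for hidden Gaussian confounders. We call the law of $Y$ the \emph{snapshot law}.

\subsection{Identifiability of Lags and Order}\label{ident}
We say that the noise is \emph{bursty} if each $\varepsilon_j^t$ is infinitely divisible and its L\'evy measure $\nu_j$ satisfies
\[
0<\sigma_j^2:=\int x^2\,\nu_j(dx)<\infty .
\]
Compound Poisson, gamma, negative binomial and Laplace laws qualify, with or without an added Gaussian part. The laws are unknown and may differ between genes.

Let $\theta$ be the list of the $|E|$ nonzero coefficients. A bursty model is \emph{regular} if the $|E|+p$ numbers $\theta,\sigma_1^2,\dots,\sigma_p^2$ are algebraically independent over $\Q$. There are countably many rational polynomials, so for each lag graph this excludes only a Lebesgue null set of coefficients and scales. It places no restriction on the shapes of the noise laws.

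Theorem~\ref{thm:id} concerns a regular model without isolated genes. It states that any bursty model with different coefficients and the same snapshot law has strictly more nonzero coefficients, and is not regular. The snapshot therefore determines the order and the lag, sign and size of every effect, under either a parsimony or a genericity convention. Feedback loops, several lags per edge and delayed autoregulation are all allowed. The coupling is limited only by stability.

\subsection{Cumulant Peeling for Graphical Granger Models}\label{peel}
For estimation we replace burstiness and regularity by quantitative conditions. Let $\kappa_{r,j}$ be the $r$th cumulant of $\varepsilon_j^t$. Fix integers $D,s\ge1$, numbers $0<a_-\le a_+<1$, $\rho>0$ and $K,K_0\ge1$, an infinite set $\mathcal R$ of integers $r\ge4$, and positive sequences $(c_r)$ and $(M_r)$. These \emph{class constants} are known and do not depend on $p$. Put $u=a_-^{D+2}$.
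\begin{enumerate}
\item[(A1)] The order is at most $D$. For all $j$, $a_-\le a_j\le a_+$ and $A_l(j,j)=0$ for $l\ge2$.
\item[(A2)] Each gene has at most $s$ regulators. For each pair $i\ne j$, the nonzero numbers among $A_1(i,j),\dots,A_D(i,j)$ share a sign and have modulus at least $\rho$.
\item[(A3)] For all $j$, $c_r\le|\kappa_{r,j}|\le K_0K^rc_r$ for $r\in\mathcal R$, and $\E|\varepsilon_j^t|^r+\E|W_j|^r\le M_r$ for all $r$.
\item[(A4)] For all $i$, $\sum_{j\ne i}\sum_l|A_l(i,j)|\le\gamma:=(1-a_+)u/(8K)$.
\end{enumerate}
Condition (A3) covers compound Poisson noise whose burst rates lie in a fixed positive range and whose burst sizes are multiples of one law with all moments, the multipliers differing by a factor of at most $K$. It does not require infinite divisibility. If $a_-\ge e^{-c/D}$, so that lags are at most a constant times the lifetime of a transcript, then (A4) permits a fixed fraction of the stability margin $1-a_+$. A gene may have any number of targets.

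The estimator uses the decay of a gene as a clock. For $i\ne j$ and $q=0,1,2,3$, let
\[
\Gamma_q^{ij}(r)=\cum(\underbrace{Y_i,\dots,Y_i}_{q},\underbrace{Y_j,\dots,Y_j}_{r-q}),\qquad R_q^{ij}(r)=\Gamma_q^{ij}(r)/\Gamma_0^{ij}(r).
\]
We drop $i,j,r$ when they are clear, and write $x_m=\Phi_m(j,j)$ and $y_m=\Phi_m(i,j)$. A shock of age $m$ in gene $j$ contributes $\kappa_{r,j}y_m^qx_m^{r-q}$ to $\Gamma_q$. For large $r$, younger shocks dominate older ones, and the ages can be peeled off in turn.

If $i$ is one of the strongest earliest targets of $j$, the two youngest contributions that involve $i$ make
\begin{equation}\label{UV}
U=\frac1r\log\frac{R_1^2}{R_2},\qquad V=\frac1r\log\Big(\frac{R_1R_3}{R_2^2}-1\Big)
\end{equation}
close to $L_j\log a_j$ and $\log a_j$, respectively. This calibrates the clock. Next, let $H_m$ be the matrix with zero diagonal and entries
\begin{equation}\label{H}
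H_m(i,j)=\sum_{l=1}^{m}a_i^{m-l}A_l(i,j),\qquad i\ne j .
\end{equation}
The Appendix shows that for $1\le m\le D+1$, with $\vartheta=(1+a_+)/2$,
\begin{align}
x_m&=a_j^m+\sum_{l=1}^{m-1}(H_l\Phi_{m-l})(j,j),\label{rx}\\
y_m&=x_m^{1-r}\Big(R_1\sum_{l\le m}x_l^r-\sum_{l<m}y_lx_l^{r-1}\Big)+O(\vartheta^r),\label{ry}\\
H_m(i,j)&=y_m-\sum_{l=1}^{m-1}(H_l\Phi_{m-l})(i,j).\label{rH}
\end{align}
These equations can be solved one lag at a time.

\subsection{Choice of the Tuning Parameters}\label{tuning}
The tuning parameters are cumulant orders in $\mathcal R$: an order $r_0$ for \eqref{UV}, and an order $r_m$ for \eqref{ry} at lag $m$. They are chosen backwards. The desired accuracy fixes $r_{D+1}$. This fixes the accuracy needed at earlier lags, hence $r_D$, and so on. The orders depend only on the class constants and the desired accuracy. We have not optimized them, and they grow quickly with $D$.

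\subsection{Algorithm and Computational Complexity}\label{algo}
\noindent\textbf{Algorithm 1} (Cumulant Peeling).
\begin{enumerate}
\item Estimate the joint moments of all pairs $(Y_i,Y_j)$, up to order $\max_mr_m$, by medians of means. Form the ratios $\hat R_q^{ij}$.
\item For each $j$, choose $i\neq j$ to maximize $\hat R_2^{ij}(r_0)$. If the maximum is below $(u/2)^{r_0}$, declare $j$ a sink and set column $j$ of every $\hat H_m$ to zero. Otherwise compute \eqref{UV}, let $\hat L_j$ be the integer nearest to $\hat U/\hat V$, and put $\hat a_j=\exp(\hat U/\hat L_j)$.
\item Start from $\hat\Phi_0=I$ and $\hat H_0=0$. For $m=1,\dots,D+1$, evaluate \eqref{rx}--\eqref{rH} with $r=r_m$ for all non-sinks $j$ and all $i\ne j$. Delete entries of $\hat H_m$ of modulus below $\rho a_-^D/2$.
\item For each pair with $\hat H_D(i,j)\ne0$ and each $l\le D$, put
\[
\hat A_l(i,j)=\hat H_l(i,j)-\frac{\hat H_{D+1}(i,j)}{\hat H_D(i,j)}\,\hat H_{l-1}(i,j).
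\]
Report the entries of modulus above $\rho/2$, together with the lag-one self-loops. The estimated order is the largest reported lag.
\end{enumerate}
If an operation is undefined, the output is arbitrary. Step 1 takes $O(np^2)$ arithmetic operations. The other steps take $O(p^2)$ when the rows of $\hat H_m$ have at most $s$ nonzero entries, and the algorithm may stop if they do not. Theorem~\ref{thm:est} shows that under (A1)--(A4) the output is correct with probability at least $1-\alpha$ once $n\ge C\log(p/\alpha)$.

\section{Results}\label{results}

\subsection{Analysis of a Two-Gene Network}\label{two}
Let $0<a,a_2<1$ and $b\ne0$, and consider
\begin{equation}\label{pair}
X_1^t=aX_1^{t-1}+\varepsilon_1^t,\qquad X_2^t=a_2X_2^{t-1}+bX_1^{t-L}+\varepsilon_2^t .
\end{equation}
Here $x_m=a^m$ and $\sum_my_mz^m=bz^L/\{(1-az)(1-a_2z)\}$. For $r\ge3$ with $\kappa_{r,1}\ne0$, it follows that
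\[
R_1^{21}(r)=\frac{bz^L}{1-a_2z}\quad\text{at}\quad z=a^{r-1}.
\]
Varying the cumulant order thus evaluates the transfer function of the edge at different points, which is how a static distribution can encode a delay. The next lemma shows the cost of reading it.

\begin{lemma}\label{lower}
In \eqref{pair}, let the innovations be centered and nondegenerate with finite fourth moments, and let $W\sim N(0,I)$.
\begin{enumerate}
\item[(i)] As $L\to\infty$ with everything else fixed, the number of cells needed to test lag $L$ against lag $L+1$, with error probabilities summing to at most $1/2$, is of exact order $a^{-2L}$.
\item[(ii)] Given $\lfloor p/2\rfloor$ independent copies of \eqref{pair}, with $b$ replaced by $0$ in all but one, locating the edge with probability $1/2$ requires $n\ge c\log p$ for large $p$, where $c>0$ does not depend on $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
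By joint convexity, the Kullback--Leibler divergence between the laws of $X+W$ and $X'+W$ is at most $\frac12\E\|X-X'\|^2$, for any coupling of $X$ and $X'$.

(i) The law of $(Z_1,Z_2)=(X_1^{-L},X_2^0)$ does not depend on $L$. Moreover $X_1^0=a^LZ_1+\sum_{m<L}a^m\xi_m$, where the $\xi_m$ are independent copies of $\varepsilon_1^0$, independent of $Z$. Using the same $Z$ and $\xi$ for both lags, the two vectors differ by $a^L\{(1-a)Z_1-\xi_L\}$ in one coordinate. The divergence per cell is $O(a^{2L})$, and Pinsker's inequality gives the lower bound. Conversely, $\E Y_1Y_2=a^Lb\operatorname{Var}(X_1^0)/(1-aa_2)$, and $Y_1Y_2$ has bounded variance. Chebyshev's inequality gives the upper bound.

(ii) With common innovations, two placements of the edge differ in only two coordinates. Their divergence is therefore bounded, and Fano's inequality applies.
\end{proof}

\subsection{Analysis of the Assumptions}\label{sharp}
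\emph{Non-Gaussianity.} Suppose the noise in \eqref{pair} is Gaussian. Replacing $(L,b)$ by $(1,ba^{L-1})$ preserves $\operatorname{Cov}(X_1^0,X_2^0)$, and increasing the variance of $\varepsilon_2$ restores that of $X_2^0$. The snapshot law and the number of coefficients are unchanged, so the lag is not identified.

\emph{Self-effects at lag one.} The polynomials $A(z)$ and $A(z^2)$ give the same snapshot law, so some condition must fix the unit of time. Also, if $a=a_2=0$ in \eqref{pair}, the two genes are independent in the snapshot for every $L$.

\emph{Parsimony.} Let $i$ be a sink, and multiply row $i$ of $A(z)$ by $1-cz$, where $0<c<1$. This changes only the entry $(i,i)$ of $\Phi$, from $\sum f_mz^m$ to $\sum f'_mz^m$, say. Take independent copies $\xi_m$ of a bursty variable. Give gene $i$ the noise law of $\sum f'_m\xi_m$ in the first model, and that of $\sum f_m\xi_m$ in the second. In both models its noise contributes a term distributed as $\sum_{m,m'}f_mf'_{m'}\xi_{m,m'}$, so the snapshot laws agree. Denser non-regular competitors can therefore exist. The same construction shows that the dynamics of an isolated gene are not identified.

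\section{Discussion}\label{disc}
Signs, lags and order were the targets of the truncating lasso, and they appear to be properties that only a time course could reveal. Under the assumptions of Theorem~\ref{thm:id}, they are already determined by the variation among cells at one instant. Under (A1)--(A4), a number of cells logarithmic in the number of genes recovers them. Lags are obtained in steps of the model. Converting them to minutes needs an external calibration, such as one measured half-life.

These are theoretical results. Algorithm 1 uses cumulants of high order, the constant in Theorem~\ref{thm:est} is far too large for practice, and we report no experiments. Lemma~\ref{lower} shows that the factor $\log p$ cannot be removed in general, and that lags much longer than the lifetime of a regulator are expensive for every method. The optimal dependence on $D$ when lags and lifetimes are comparable remains open. So do extensions to nonlinear regulation and to hidden non-Gaussian regulators.

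\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{theorem}[Identifiability of Lags and Order]\label{thm:id}
Consider a regular bursty model with coefficients $A$, lag graph $E$ and no isolated gene. Suppose that a second bursty model, of any finite order, with coefficients $A'$ and lag graph $E'$, has the same snapshot law. As in Section~\ref{setup}, both models are stable and have positive lag-one self-effects, and their Gaussian errors $W$ may differ. Then:
\begin{enumerate}
\item[(i)] $|E'|\ge|E|$, and if equality holds the second model is regular.
\item[(ii)] If the second model is regular, then $A'(z)=A(z)$. In particular, the orders and the signed lag graphs agree.
\end{enumerate}
\end{theorem}

We use three standard facts. A \emph{derivation} is a $\Q$-linear map $\delta:\C\to\C$ with $\delta(xy)=x\,\delta y+y\,\delta x$.
\begin{enumerate}
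\item[(F1)] The zero set of a complex linear recurrence sequence is the union of a finite set and finitely many infinite arithmetic progressions. This is the Skolem--Mahler--Lech theorem \citep{lech}.
\item[(F2)] If $S\subset\C$ is algebraically independent over a subfield $\mathbb F$, then every map $S\to\C$ extends to a derivation that vanishes on $\mathbb F$ \citep[Chapter VIII]{lang}.
\item[(F3)] If $S$ and $T$ are disjoint subsets of a set that is algebraically independent over $\Q$, then a number algebraic over both $\Q(S)$ and $\Q(T)$ is algebraic over $\Q$.
\end{enumerate}
Each entry of $\Phi_m$ is an integer polynomial in $\theta$. It is homogeneous of weight $m$ when the entries of $A_l$ are given weight $l$. In a regular model, a polynomial in $\Z[\theta]$ is nonzero as soon as it is nonzero under some substitution for $\theta$. Substitutions need not be stable, since we treat $\Phi(z)$ as a formal series.

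\begin{lemma}\label{lines}
In a bursty model, the snapshot law determines, for every line $\cL$ through the origin, the matrix
\[
Q(\cL)=\sum_j\sigma_j^2\sum_{m:\,v_{m,j}\in\cL}v_{m,j}v_{m,j}^{\sf T}.
\]
Each inner sum has entries in the field $\Q(\theta)$.
\end{lemma}
\begin{proof}
By \eqref{snap}, $Y$ is infinitely divisible. Its L\'evy measure $\nu$ is the sum, over nonzero columns, of the images of $\nu_j$ under $x\mapsto xv_{m,j}$. The law of $Y$ determines $\nu$ \citep[Theorem 8.1]{sato}, and $Q(\cL)=\int_{\cL}xx^{\sf T}\nu(dx)$.

The squared distance from $v_{m,j}$ to $\cL$ is a linear recurrence sequence in $m$. By (F1), the inner sum runs over a finite set and finitely many disjoint progressions $m_0+N\mathbb N$. Let $T$ be the companion matrix of \eqref{var}. The entries of $v_{m,j}v_{m,j}^{\sf T}$ are entries of $(T\otimes T)^m$. The sum of these powers over a progression is $(T\otimes T)^{m_0}\{I-(T\otimes T)^N\}^{-1}$, which has entries in $\Q(\theta)$.
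\end{proof}

\begin{lemma}\label{separate}
In a regular model, $\Phi_m(j,j)\neq0$ for all $m$ and $j$. The columns on the $j$th coordinate axis are exactly the $v_{m,j}$ with $m<L_j$. Every other line contains at most one column.
\end{lemma}
\begin{proof}
For $m<L_j$ a shock has not left gene $j$, so $v_{m,j}$ lies on the $j$th axis. Substitute $1$ for every $a_k$ and $0$ for all other coefficients. Then $\Phi_m=I$. Hence $\Phi_m(j,j)\ne0$, and columns belonging to different genes are not parallel. For a non-sink $j$, also substitute $1$ for one off-diagonal coefficient $A_{L_j}(i,j)$ of the model. Then $v_{m,j}=e_j+\max(m-L_j+1,0)\,e_i$. These vectors are pairwise non-parallel for $m\ge L_j-1$.
\end{proof}

The next lemma is the core of the argument. It says that the only infinitesimal change of the coefficients that preserves the directions of all responses is a rescaling $z\mapsto cz$ on each component.

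\begin{lemma}\label{rigid}
Consider a regular model without isolated genes. Let $\delta$ be a derivation that annihilates every ratio $\Phi_m(i,j)/\Phi_m(j,j)$. Then there are $\tau_1,\dots,\tau_p\in\C$, constant on connected components, such that
\[
\delta A_l(i,j)=\tau_j\,l\,A_l(i,j)\qquad\text{and}\qquad\delta v_{m,j}=\tau_j\,m\,v_{m,j}.
\]
\end{lemma}
\begin{proof}
For $B\in\C^E$, let a dot denote differentiation with respect to $\theta$ in the direction $B$. Consider the equations
\begin{equation}\label{system}
\dot\Phi_m(i,j)\,\Phi_m(j,j)=\dot\Phi_m(j,j)\,\Phi_m(i,j)\qquad\text{for all }m,i,j .
\end{equation}
They are linear in $B$ with coefficients in $\Z[\theta]$, and $B=\delta\theta$ solves them. By homogeneity, so do the \emph{scalings} $B_l(i,j)=\tau_jlA_l(i,j)$ with $\tau$ constant on components, and these give $\dot v_{m,j}=\tau_jmv_{m,j}$. The scalings form a space whose dimension is the number of components. A substitution for $\theta$ cannot increase the rank of \eqref{system}. It therefore suffices to find one point $\theta_0$ at which every solution $B\in\C^E$ is a scaling.

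Choose a spanning tree in each component. Define $\theta_0$ by keeping all diagonal coefficients and one coefficient for each tree edge, and setting the rest to zero. This orients the forest. From now on we work at $\theta_0$, and $B$ is a solution there.

\emph{Reduction to one edge.} Let $\mathcal A$ be the algebra of matrix power series whose $(i,j)$ entry vanishes unless $i=j$ or the forest has a directed path from $j$ to $i$. It contains $A(z)$ and $\Phi(z)$. Write $P_j(z)$ for the $j$th diagonal entry of $A(z)$. The $j$th diagonal entry of $\Phi$ is $1/P_j$, and its coefficients are nonzero because the $m$th contains the monomial $a_j^m$. Thus \eqref{system} says that
\begin{equation}\label{prop}
\dot v_{m,j}=c_{m,j}v_{m,j}\qquad\text{for some scalars }c_{m,j}.
\end{equation}
Hence $\dot\Phi\in\mathcal A$ and $\dot A=-A\dot\Phi A\in\mathcal A$. So $A(z)$ stays in $\mathcal A$ along the line $\theta_0+hB$.

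Let $j\to i$ be a forest edge. No other vertex lies on a directed path from $j$ to $i$. Along the line, the entries $(j,j)$ and $(i,j)$ of $\Phi$ are therefore
\[
f(z)=\frac1{P_j(z)},\qquad g(z)=\frac{b(z)}{P_i(z)P_j(z)},
\]
where $b(z)$ is a polynomial that is a nonzero monomial at $h=0$.

\emph{The roots at $h=0$.} Write $P_j(z)=\prod_{\lambda\in\Lambda_j}(1-\lambda z)$. As a polynomial in $z$ and its own coefficients, $P_j$ is linear in $a_j$, with coprime coefficients $-z$ and $P_j+a_jz$. By Gauss's lemma it is irreducible over the field generated by $\overline\Q$ and its coefficients. In particular its roots are simple. By regularity, none of them is algebraic over $\Q$. Then (F3) shows that no $\mu\in\Lambda_i$ is algebraic over the coefficients of $P_j$, and so $\Lambda_i\cap\Lambda_j=\emptyset$.

We claim that $\lambda\mu=\lambda'\mu'$, with $\lambda,\lambda'\in\Lambda_j$, $\mu\in\Lambda_i$ and $\mu'\in\Lambda_i\cup\Lambda_j$, forces $(\lambda',\mu')=(\lambda,\mu)$. The case $\mu'\in\Lambda_j$ has just been excluded. If $\mu'\in\Lambda_i$, then $\zeta=\lambda/\lambda'=\mu'/\mu$ lies in $\overline\Q$ by (F3). The polynomials $P_j(z)$ and $P_j(\zeta z)$ share the root $1/\lambda$ and have the same degree and constant term. By irreducibility they are equal. Comparing the coefficients of $z$ gives $\zeta=1$, which proves the claim.

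\emph{Motion of the roots.} Since $B$ is supported on $E$, the degrees of $P_i$ and $P_j$ are constant for small $h$. For $m>d$, partial fractions give
\[
f_m=\sum_{\lambda\in\Lambda_j}F_\lambda\lambda^m,\qquad g_m=\sum_{\mu\in\Lambda_i\cup\Lambda_j}G_\mu\mu^m ,
\]
with all terms analytic in $h$. At $h=0$ we have $F_\lambda G_\mu\neq0$, because $b$ is a monomial. Put $\tau_\lambda=\dot\lambda/\lambda$. By \eqref{system}, $\dot f_mg_m-f_m\dot g_m=0$. By the claim, for $\lambda\in\Lambda_j$ and $\mu\in\Lambda_i$ the coefficient of $m(\lambda\mu)^m$ in this expression is $F_\lambda G_\mu(\tau_\lambda-\tau_\mu)$. The sequences $\xi^m$ and $m\xi^m$, for distinct $\xi\ne0$, are linearly independent on $m>d$. Hence $\tau_\lambda=\tau_\mu$.

Every gene lies on a forest edge, so $\tau_\lambda$ is constant over all roots belonging to a component. Subtract the corresponding scaling from $B$. Then no root moves to first order, so $\dot P_j=0$ and $\dot\Phi_m(j,j)=0$ for all $m$ and $j$. Now \eqref{prop} gives $c_{m,j}=0$. Thus $\dot\Phi=0$ and $B=0$.
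\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Primes refer to the second model. By Lemma~\ref{lines}, both models give the same matrices $Q(\cL)$. Let $\cL_{m,j}$ be the line through $v_{m,j}$, so that $\cL_{0,j}$ is the $j$th axis. For $m\ge L_j$, Lemma~\ref{separate} gives $Q(\cL_{m,j})=\sigma_j^2v_{m,j}v_{m,j}^{\sf T}$. If $\delta$ is as in Lemma~\ref{rigid} and $\beta_j=\delta(\sigma_j^2)/\sigma_j^2$, then
\begin{equation}\label{key}
\delta Q(\cL_{m,j})=(\beta_j+2\tau_jm)\,Q(\cL_{m,j}),\qquad m\ge L_j .
\end{equation}
Suppose that these multipliers are bounded in $m$ for every non-sink $j$. Every component contains a non-sink, so all $\tau_j$ vanish. Lemmas~\ref{lines}--\ref{rigid} then give
\begin{equation}\label{axis}
\delta\theta=0\qquad\text{and}\qquad\delta Q(\cL_{0,j})=\beta_jQ(\cL_{0,j})\quad\text{for every }j.
\end{equation}

(i) Let $\mathbb F'=\Q(\theta',\sigma_1'^2,\dots,\sigma_p'^2)$, and let $\delta$ be any derivation that vanishes on $\mathbb F'$. By Lemma~\ref{lines} applied to the second model, $\delta$ annihilates every $Q(\cL)$. Each ratio $\Phi_m(i,j)/\Phi_m(j,j)$ is a ratio of entries of $Q(\cL_{m,j})$, so Lemma~\ref{rigid} applies. The multipliers in \eqref{key} are zero, and \eqref{axis} shows that $\delta$ annihilates $\theta$ and every $\sigma_j^2$. By (F2), all these numbers are algebraic over $\mathbb F'$. Therefore
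\[
|E|+p\le\operatorname{trdeg}_\Q\mathbb F'\le|E'|+p .
\]
If $|E'|=|E|$, the generators of $\mathbb F'$ are algebraically independent.

(ii) Lemma~\ref{separate} now applies to both models. Every line that is not an axis and has $Q(\cL)\ne0$ contains exactly one column of each.

\emph{Step 1: genes.} Fix $k$. By (F2) there is a derivation with $\delta\theta'=0$ and $\delta(\sigma_j'^2)=1\{j=k\}\sigma_j'^2$. The ratios in Lemma~\ref{rigid} lie in $\Q(\theta')$, so that lemma applies. Computed in the second model, the multiplier in \eqref{key} is $1$ if the primed column on $\cL_{m,j}$ belongs to gene $k$, and $0$ otherwise. It is bounded, so it equals $\beta_j$, and \eqref{axis} holds. Computing $\delta Q(\cL_{0,j})$ in the second model gives $\beta_j=1\{j=k\}$.

Hence the primed column on $\cL_{m,j}$ belongs to gene $j$. The two models have the same sinks, and for each non-sink $j$ there is a bijection $m\mapsto m'$ from $\{m\ge L_j\}$ onto $\{m'\ge L_j'\}$ with $\sigma_j'v'_{m',j}=\pm\sigma_jv_{m,j}$.

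\emph{Step 2: times.} Take a derivation with $\delta A_l'=lA_l'$ and $\delta(\sigma_j'^2)=0$. Then $\delta\Phi'_m=m\Phi'_m$. So $\delta$ annihilates ratios within a column, and Lemma~\ref{rigid} applies again. For a non-sink $j$, \eqref{key} gives $2m'=\beta_j+2\tau_jm$. An affine bijection between these two half-lines of integers is a translation. Thus $\tau_j=1$ and $\beta_j=2(L_j'-L_j)$. On the $j$th axis we have
\[
\sum_{m<L_j}\sigma_j^2\,\Phi_m(j,j)^2=\sum_{m<L'_j}\sigma_j'^2\,\Phi'_m(j,j)^2 .
\]
Every term is a nonzero eigenvector of the $\Q$-linear map $\delta$. The eigenvalues are $2(m+L'_j-L_j)$ on the left and $2m$ on the right. Eigenvectors with distinct rational eigenvalues are linearly independent over $\Q$. Hence $L_j'=L_j$, and the sums agree term by term. The terms with $m=0$ give $\sigma'_j=\sigma_j$. We conclude that
\[
v'_{m,j}=\omega_{m,j}v_{m,j},\qquad\omega_{m,j}=\pm1,\quad\omega_{0,j}=1,
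\]
for all $m\ge0$ and all non-sinks $j$.

\emph{Step 3: signs.} Let $N$ be the set of non-sinks. Sinks regulate no other gene, so $\Phi_{NN}=A_{NN}^{-1}$ in both models. By Step 2, the series $\Phi'_{NN}(z)$ has coefficients in $\Z[\theta]$ and constant term $I$. Its inverse, the polynomial $A'_{NN}(z)$, therefore also has coefficients in $\Z[\theta]$. Substitute $1$ for every $a_k$ and $0$ for the other entries of $\theta$. This gives
\[
\sum_m\omega_{m,j}z^m=1/P(z)
\]
for a polynomial $P$ of some degree $e\ge1$.

Set $\omega_{m,j}=0$ for $m<0$. For $m\ge0$ the vector $(\omega_{m,j},\dots,\omega_{m-e+1,j})$ evolves by an invertible linear map and takes finitely many values. It thus returns infinitely often to its initial value $(1,0,\dots,0)$. Since $\omega_{m,j}\ne0$ for $m\ge0$, this forces $e=1$, and $\omega_{m,j}=\omega_{1,j}^m$. Finally $a_j'=\omega_{1,j}a_j$, and both self-effects are positive. All signs are therefore $+1$, and $A'_{NN}=A_{NN}$.

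\emph{Step 4: sinks.} For a sink $i$, the identity $A\Phi=I$ gives $A_{iN}/P_i=-\Phi_{iN}A_{NN}$, where $P_i=A_{ii}(z)$. The right side is the same in both models. Since $i$ is not isolated, it has a regulator $j$, and $A_{ij}/P_i=A'_{ij}/P'_i\ne0$. Both fractions are in lowest terms. Indeed, a common root of numerator and denominator would be algebraic over $\Q$ by (F3), contrary to regularity. Both denominators have constant term $1$, so $P_i'=P_i$ and $A'_{iN}=A_{iN}$. All remaining entries are zero in both models.
\end{proof}

\begin{theorem}[Consistency of Cumulant Peeling]\label{thm:est}
Fix the class constants and $0<\zeta<\rho/2$. There are orders $r_0,\dots,r_{D+1}$ and a constant $C$, depending only on these, with the following property. For every $p\ge2$, every model satisfying (A1)--(A4), every $\alpha\in(0,1)$ and every $n\ge C\log(p/\alpha)$, with probability at least $1-\alpha$:
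\begin{enumerate}
\item[(i)] Algorithm 1 returns the true lag graph, signs and order, in at most $Cnp^2$ operations.
\item[(ii)] Every off-diagonal coefficient is estimated to within $\zeta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Implied constants depend only on the class constants, and not on $r$ or $p$. Orders $r$ are always taken large and in $\mathcal R$.

\emph{Step 1: bounds on the responses.} Put $\eta=u/(8K)$, so that $\gamma=\eta(1-a_+)$. Let $\Delta(z)=\operatorname{diag}\{(1-a_jz)^{-1}\}$ and $H(z)=\sum_mH_mz^m$. By (A1), $A=\Delta^{-1}(I-H)$, and so
\[
\Phi=\Delta+H\Phi .
\]
This proves \eqref{rx} and \eqref{rH}. In the submultiplicative norm $\|M\|=\max_i\sum_{j,m}|M_m(i,j)|$, condition (A4) gives $\|H\|\le\eta\le1/8$. It follows that $\|\Phi\|\le2/(1-a_+)$, that all entries of $\Phi_m$ are at most $2$ in modulus, and that the off-diagonal ones are at most $2\eta$.

Row $j$ of $A\Phi=I$ now gives
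\[
|x_m-a_jx_{m-1}|\le2\eta\gamma\le(1-a_+)u^2/32 .
\]
Hence $|x_m-a_j^m|\le u^2/32$, and $x_m\ge u/2$ for $m\le D+1$. For such $m$ the displayed bound is at most $(1-a_+)x_m/2$. Induction on $l$ therefore yields
\begin{equation}\label{clock}
|x_l|\le\vartheta x_m\qquad\text{for all }l>m .
\end{equation}

\emph{Step 2: expansion of the cumulants.} The Gaussian vector $W$ does not affect cumulants of order above two, so
\[
\Gamma_q/\kappa_{r,j}=\sum_{k,l}(\kappa_{r,k}/\kappa_{r,j})\,\Phi_l(i,k)^q\,\Phi_l(j,k)^{r-q}.
\]
For $k\neq j$ we have $K|\Phi_l(j,k)|\le u/4$. By (A3), the corresponding term is at most $K_0K^{q+1}2^q(u/4)^{r-q-1}|\Phi_l(j,k)|$ in modulus. The bound on $\|\Phi\|$ shows that these terms sum to $O((u/4)^r)$. In the same way, by \eqref{clock}, the terms with $k=j$ and $l>m$ sum to $O((\vartheta x_m)^r)$. Since $u/4\le\vartheta x_m$,
\begin{equation}\label{expand}
\Gamma_q/\kappa_{r,j}=\sum_{l\le m}y_l^qx_l^{r-q}+O\big((\vartheta x_m)^r\big),\qquad 0\le m\le D+1 .
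\end{equation}
Taking $m=0$ gives $\Gamma_0/\kappa_{r,j}=1+O(\vartheta^r)$ and $R_q=O(1)$. Inserting \eqref{expand} into $\Gamma_1=R_1\Gamma_0$ proves \eqref{ry}.

In Steps 3 and 4 we suppose that, once the orders have been fixed, all ratios $\hat R_q^{ij}$ are as accurate as we wish. Step 5 justifies this.

\emph{Step 3: sinks and decay rates.} If $j$ is a sink, then all $y_l$ vanish, and $R_2=O((u/4)^r)$ for every $i$. Otherwise put $L=L_j\le D$. Then $x_L=a_j^L$, $y_l=0$ for $l<L$, and $y_L=A_L(i,j)$. By \eqref{expand},
\[
R_2=x_L^{r-2}\{A_L(i,j)^2+O(\vartheta^r)\}.
\]
The maximum over $i$ is at least $\rho^2u^r/2$ for large $r$. The threshold $(u/2)^r$ thus classifies sinks correctly. Moreover, for the chosen $i$, the coefficient $b=A_L(i,j)$ satisfies $|b|\ge\frac12\max_{k\ne j}|A_L(k,j)|$. In particular $b\ne0$, so $|b|\ge\rho$.

One more step of the recursion $\Phi_m=\sum_lA_l\Phi_{m-l}$ gives
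\begin{align*}
x_{L+1}&=a_j^{L+1}+\sum_{k\ne j}A_1(j,k)A_L(k,j),\\
y_{L+1}&=(a_i+a_j)b+A_{L+1}(i,j)+\sum_{k\ne i,j}A_1(i,k)A_L(k,j).
\end{align*}
Let $\tilde a=x_{L+1}/x_L\in[u/2,\vartheta]$. The first line gives $|\tilde a-a_j|\le\gamma^2/a_-^D\le\gamma$. The second line and the sign condition in (A2) give $y_{L+1}/b\ge a_i+a_j-2\gamma$. Since $\gamma\le a_-/8$, the number $\chi=y_{L+1}/(b\tilde a)$ satisfies $1+a_-/2\le\chi=O(1)$. For $q=1,2,3$, equation \eqref{expand} with $m=L+1$ reads
\[
\Gamma_q/\kappa_{r,j}=b^qx_L^{r-q}\{1+\chi^q\tilde a^r+O((\vartheta\tilde a)^r)\}.
\]
Consequently
\[
\frac{R_1^2}{R_2}=a_j^{Lr}\{1+O(\vartheta^r)\},\qquad
\frac{R_1R_3}{R_2^2}-1=\tilde a^r\{\chi(\chi-1)^2+O(\vartheta^r)\}.
\]
Thus $U\to L\log a_j$ and $V\to\log\tilde a$ as $r\to\infty$, uniformly over the class.

It remains to check the rounding. We have $Da_+^D(1-a_+)\le\sum_{k<D}a_+^k(1-a_+)\le1$, and so
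\[
\Big|\frac{\tilde a}{a_j}-1\Big|\le\frac{\gamma^2}{a_-^{D+1}}\le\frac{(1-a_+)^2a_-^D}{64}\le\frac{1-a_+}{64D}.
\]
Hence $|\log\tilde a-\log a_j|\le|\log a_j|/(32D)$, and $L\log a_j/\log\tilde a$ is within $1/31$ of $L$. For large $r_0$ we obtain $\hat L_j=L_j$, and $\hat a_j$ has any prescribed accuracy.

\emph{Step 4: peeling.} We show by induction on $m\le D+1$ that the matrices $H_l$ and the non-sink columns of $\Phi_l$, for $l\le m$, can be obtained to any prescribed entrywise accuracy, with the zero pattern of each $H_l$ exact. This is trivial for $m=0$.

Given a target accuracy at lag $m$, first fix $r_m$ so that the remainder in \eqref{ry} is less than half of it. Each row of $H_l$, and of $\hat H_l$ for $l<m$, has at most $s$ nonzero entries. The sums in \eqref{rx} and \eqref{rH} therefore have at most $sD$ nonzero terms. Also $x_m\ge u/2$. For this fixed $r_m$, the three formulas are thus Lipschitz near their true inputs, with a constant independent of $p$. Step 3 and the induction hypothesis supply those inputs accurately enough to meet the target. By \eqref{H} and (A2), every nonzero entry of $H_m$ has modulus at least $\rho a_-^D$. Thresholding therefore gives the exact zero pattern once the target is below $\rho a_-^D/2$. This completes the induction.

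By \eqref{H} and (A2), $H_D(i,j)\neq0$ exactly when $j$ regulates $i$. In that case $H_{D+1}(i,j)/H_D(i,j)=a_i$, with denominator at least $\rho a_-^D$ in modulus, and $A_l(i,j)=H_l(i,j)-a_iH_{l-1}(i,j)$. The last step of the algorithm thus attains accuracy $\zeta$. Since $\zeta<\rho/2$, it returns the true signed lag graph and order.

\emph{Step 5: sampling error.} The preceding steps fix finitely many orders and a positive tolerance for the ratios, all independent of $p$. At these orders $|\Gamma_0|\ge c_r/2$, and cumulants are polynomials in moments. It is therefore enough to estimate $O(p^2)$ moments $\E Y_i^kY_j^l$ of bounded degree to a fixed accuracy. By Minkowski's inequality, (A3) and the bound on $\|\Phi\|$, these monomials have uniformly bounded means and variances.

Split the sample into blocks of a constant size, so large that by Chebyshev's inequality a block mean misses the required accuracy with probability at most $1/4$. By Hoeffding's inequality, the median of the block means misses it with probability at most $e^{-cn}$, for a constant $c>0$ \citep[see][]{lm}. A union bound over the $O(p^2)$ moments gives failure probability at most $\alpha$ when $n\ge C\log(p/\alpha)$. The operation count was given in Section~\ref{algo}.
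\end{proof}

\end{document}
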